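\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xhdr}[1]{\smallskip{\noindent\bfseries #1}.}
\newcommand{\oms}{\{\!\!\{}
\newcommand{\cms}{\}\!\!\}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\rk}{\operatorname{rk}}

\title{Weisfeiler and Leman Go Unordered:\\ Node Sets Suffice for Higher-order Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) that keep one feature for every ordered $k$-tuple of nodes can match the $k$-dimensional Weisfeiler-Leman algorithm ($k$-WL). The $k$-GNNs of Morris et al.\ keep one feature for every \emph{set} of nodes, and it has been unclear whether networks of this kind, of any order, capture even the $3$-WL. We prove that node sets suffice on graphs. For every $k$ there is a $K$ such that a network on sets of at most $K$ nodes distinguishes all graphs that the $k$-WL distinguishes. The network first colors pairs, using sets of at most three nodes, and then weights each message between nested sets by the position of the smaller set in the larger one. On graphs of large minimum degree without nearly nested neighborhoods, plain aggregation is enough. For relational structures of arity four, the theorem is false. The main tool is a symmetry-breaking result for arbitrary graphs, which also shows that the cost of $2$-distinguishing a graph is bounded by a function of its determining number.
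\end{abstract}

\section{Introduction}
The Weisfeiler-Leman hierarchy is the usual scale for the expressive power of neural networks on graphs. Morris et al.~\cite{Mor19} placed standard GNNs at its first level and introduced $k$-GNNs to go beyond it. To save memory, a $k$-GNN attaches its features to $k$-element node sets instead of $k$-tuples. Its power is therefore that of a set-based relative of the $k$-WL. The known characterizations of the $k$-WL, and the results on the graph classes it identifies, all concern tuples, see, e.g.,~\cite{Kuu26}. None of them applies to set-based networks without further argument.

The gap matters because a tuple remembers which node plays which role. Two facts computed about the same tuple can be combined coordinate by coordinate. Two facts about a set can only be combined up to a permutation of its elements. One may try to recover the order by adding nodes that make the set asymmetric. However, these nodes have to be found in the input graph, they are as anonymous as the nodes they are meant to mark, and their number must not grow with the graph.

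\xhdr{Present Work}
We show that such nodes can always be found. Every set $W$ of $m$ nodes lies in a set $M$, of size bounded in terms of $m$, whose remaining symmetries are harmless: each acts on $W$ like an automorphism of the whole graph that moves nothing outside $M$. Symmetry is measured with respect to a coloring of node pairs that is itself computed on sets of at most three nodes.

We use this to simulate the $k$-WL by a hierarchical network that stores one feature per node set and never a feature per tuple or multiset. The network passes messages in both directions between nested sets, and its weights depend on the position of one set in the other. For plain aggregation, without positions and pair colors, we prove the simulation only under a condition on neighborhoods.

\xhdr{Key Contributions}
\begin{enumerate}
\item Set-based networks with positional weights capture every level of the WL hierarchy on all graphs (Theorem~\ref{thm:main}). This fails for relations of arity four (Proposition~\ref{pro:rel}).
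\item Plain set-based aggregation captures every level on graphs of large minimum degree without nearly nested neighborhoods (Theorem~\ref{thm:plain}).
\item Every small node set in every graph has a marker of bounded size (Theorem~\ref{thm:mark}). Consequently, the cost of $2$-distinguishing is bounded for every fixed determining number (Corollary~\ref{cor:cost}), which was known for determining number at most two.
\end{enumerate}

\section{Related Work}
Several tuple-based architectures reach the power of the $k$-WL~\cite{Mar19,Mor20}. The closest work on unordered variants is by Zhao et al.~\cite{Zha22}, who define refinements on multisets and on sets of at most $k$ nodes. They bound both by the $k$-WL and conjecture that nothing is lost. They also show that the multiset version separates some graphs that the $(k-1)$-WL does not, which gives no inclusion between the two. We are not aware of a published simulation of the $3$-WL on all graphs by a set-based algorithm of any fixed order. The pair coloring we use is known as the Jordan closure and can be strictly coarser than the symmetrized coherent closure~\cite{Muz19}.

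Our marker theorem is related to the \emph{local rigidity} of Lockett and Macpherson~\cite{Loc12}. They show that, in suitable infinite graphs whose neighborhoods pairwise differ in infinitely many nodes, every finite set is fixed pointwise by all automorphisms of some finite superset. We borrow their use of homogeneous blocks of distinct sizes. Most of our work concerns nodes whose neighborhoods almost agree, which their setting excludes. There we use a rank argument in the spirit of the linking theorems for cut-rank~\cite{Oum05} and for linear networks~\cite{Ave11}. We also use Kocay's lemma~\cite{Koc81} from reconstruction theory, where relations of higher arity are known to behave differently from graphs~\cite{Pou79}.

Boutin~\cite{Bou13} asked how far apart the cost of $2$-distinguishing and the determining number can be. Gopaulsingh et al.~\cite{Gop25} bounded the cost for determining number two. Imrich and Smith~\cite{Imr15} gave a bound for graphs whose automorphism group is infinite and subdegree-finite.

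\section{Preliminaries}
We fix our notation and then describe the tuple-based and the set-based algorithms.

\subsection{Notation and Background}
Graphs are finite, nonempty, simple and undirected, and they may carry node labels. We write $N(v)$ for the neighborhood of $v$ and $\oms\dots\cms$ for multisets. A permutation is \emph{supported on} $M$ if it fixes all nodes outside $M$. The tuple $\bar x[v/j]$ arises from $\bar x$ by replacing its $j$-th entry by $v$. When two graphs are compared, every refinement is run on both with common color names until it is stable.

\subsection{Weisfeiler-Leman Algorithm}
We use the indexing of~\cite{Mor19}. For $k\ge2$, the $k$-WL starts from the atomic types $c^{(0)}(\bar x)$ of the $k$-tuples. The color $c^{(t+1)}(\bar x)$ consists of $c^{(t)}(\bar x)$ and the $k$ multisets $\oms c^{(t)}(\bar x[v/j])\mid v\in V\cms$. Two graphs are \emph{distinguished} if their color histograms differ. This happens exactly if they differ in a sentence of $k$-variable counting logic~\cite{Cai92,Gro17}. The stable color of a single tuple determines the whole histogram.

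\subsection{Set-based Algorithms and Networks}
Both of the following algorithms color all node sets of size at most $K$. They \emph{distinguish} two graphs if the stable colors of the two empty sets differ.

\xhdr{Plain Refinement}
The \emph{$K$-SWL} starts from the isomorphism type of $G[S]$. In every round it appends to the color of $S$ the multiset of colors of the sets that arise from $S$ by adding or deleting one node, cf.~\cite{Zha22}.

The algorithm behind the $K$-GNNs of~\cite{Mor19}, even in its local version, is at least as powerful as the $K$-SWL once $K$ virtual nodes with a new label are joined to all nodes of the input. Indeed, fill up $S$ with virtual nodes to size $K$. Exchanging a real and a virtual node then reaches each set $S\setminus\{v\}$ in $|S|$ ways and each set $S\cup\{v\}$ in $K-|S|$ ways.

\xhdr{Positional Refinement}
Let $R^{(0)}(u,v)$ record whether $u$ and $v$ are equal, adjacent or neither, together with the node label if $u=v$. Put
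\begin{equation}\label{eq:closure}
R^{(t+1)}(u,v)=\Big(R^{(t)}(u,v),\ \oms\,\oms R^{(t)}(u,z),R^{(t)}(z,v)\cms\mid z\in V\,\cms\Big).
\end{equation}
We call the stable result $R$ the \emph{closure} of $G$ and its values \emph{labels}. It is symmetric and has the same automorphisms as $G$. Rule~\eqref{eq:closure} is message passing on sets of at most three nodes: a $3$-set collects the multiset of the colors of its pairs and sends it back.

Let $R[S]$ be the restriction of $R$ to $S\times S$. Isomorphisms between such restrictions are bijections that preserve all labels. For $U\subseteq S$, the \emph{position} $\pos(U,S)$ is the isomorphism type of $R[S]$ with $U$ as a distinguished subset. The \emph{$K$-PSWL} starts from $p^{(0)}(S)=|S|$ and sets
\begin{equation}\label{eq:pswl}
p^{(t+1)}(S)=\Big(p^{(t)}(S),\ \oms(\pos(U,S),p^{(t)}(U))\mid U\subseteq S\cms,\ \oms(\pos(S,U),p^{(t)}(U))\mid U\supseteq S\cms\Big),
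\end{equation}
where all sets have size at most $K$. The corresponding network has layers
\[
f^{(t+1)}(S)=\sigma\Big(\sum_{U\subseteq S}f^{(t)}(U)\cdot W^{(t)}_{1,\pos(U,S)}+\sum_{U\supsetneq S}f^{(t)}(U)\cdot W^{(t)}_{2,\pos(S,U)}\Big).
\]
This is an ordinary multi-relational GNN whose nodes are sets. By the multi-relational form~\cite{Bar22} of \cite[Theorems 1 and 2]{Mor19}, it is at most as powerful as the $K$-PSWL, and it matches the $K$-PSWL on any given graphs for suitable weights and biases. We may therefore state all results for the algorithms.

\section{Relationship Between Sets and Tuples}
Our main result says that the two hierarchies interleave.

\begin{theorem}\label{thm:main}
For every $k$ there is a $K$ such that the $K$-PSWL distinguishes any two graphs that the $k$-WL distinguishes. Conversely, for $K\ge3$, the $K$-WL distinguishes any two graphs that the $K$-PSWL distinguishes.
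\end{theorem}

The number $K$ depends on $k$ alone. Thus a graph class is identified by some level of one hierarchy if and only if it is identified by some level of the other. By~\cite{Gro17}, for instance, every class with an excluded minor is identified by the $K$-PSWL for a fixed $K$.

The proof replaces a tuple by a set that marks its entries. We say that $M$ \emph{marks} $W\subseteq M$ if every automorphism of $R[M]$ agrees on $W$ with an automorphism of $G$ that is supported on $M$. One cannot ask that $W$ be fixed pointwise, as complete graphs show.

\begin{theorem}\label{thm:mark}
There is a function $\mu$ such that, in every graph, every set of at most $m$ nodes is marked by a set of at most $\mu(m)$ nodes.
\end{theorem}

The construction treats two kinds of node pairs differently. If many nodes tell $u$ and $v$ apart, we add a block of such nodes whose size makes it recognizable. If only few do, we follow the difference between $u$ and $v$ through the graph by a max-flow min-cut argument for matrix rank. Either it reaches nodes that can be recognized, or it is confined to a bounded set. In the second case, the symmetry that remains is a true automorphism.

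Positions and pair labels can be dropped if neighborhoods are large and far from nested. Call a graph \emph{$(d,\varepsilon)$-separated} if it has minimum degree at least $d$ and $|N(u)\cap N(v)|\le(1-\varepsilon)|N(u)|$ for all $u\ne v$. Examples, with $\varepsilon=1/3$, are almost all graphs and all graphs of large minimum degree without $4$-cycles.

\begin{theorem}\label{thm:plain}
For all $k$ and $\varepsilon>0$ there are $K$ and $d$ such that the $K$-SWL distinguishes any two $(d,\varepsilon)$-separated graphs that the $k$-WL distinguishes.
\end{theorem}

\subsection{Shortcomings of Set-based Approaches}
Theorem~\ref{thm:main} depends on the input being a graph. For a relational structure, let positions record all relations, and use the current colors of the sets of size one and two as labels.

\begin{proposition}\label{pro:rel}
For every $n\ge3$ there are two node-labeled structures with $3n$ elements and one relation of arity four that are distinguished by the $6$-WL but not by the $K$-PSWL for any $K<2n$.
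\end{proposition}

We do not know whether Theorem~\ref{thm:plain} holds for all graphs. Without virtual nodes, this question meets the reconstruction conjecture~\cite{Bon77}. On graphs with $K+1$ nodes, the set-based $K$-WL of~\cite{Mor19} sees exactly the multiset of node-deleted subgraphs. If, for all large $K$, it subsumed the $k$-WL on graphs with more than $K$ nodes, then all large graphs identified by the $k$-WL would be reconstructible.

\section{Markers and Symmetry Breaking}
A node set is \emph{determining} if only the trivial automorphism fixes it pointwise, and \emph{distinguishing} if only the trivial automorphism fixes it setwise. The smallest sizes of such sets are the \emph{determining number} and the \emph{cost of $2$-distinguishing}. Comparing them is the group-theoretic counterpart of comparing tuples with sets, and Theorem~\ref{thm:mark} applies here as well.

\begin{corollary}\label{cor:cost}
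There is a function $\gamma$ such that every graph that has a distinguishing set and determining number at most $m$ has a distinguishing set of size at most $\gamma(m)$.
\end{corollary}

\section{Conclusion}
We showed that higher-order networks on graphs can store their features on unordered node sets and still capture the entire WL hierarchy, while this is impossible for relations of arity four. Two questions remain. Our proof of Theorem~\ref{thm:mark} uses compactness and gives no usable bound on $K$, so the true price of unordered features is unknown. It is also open whether plain aggregation suffices on all graphs.

\appendix
\section*{\LARGE Appendix}
We first derive Theorem~\ref{thm:main} from Theorem~\ref{thm:mark}. We then prove Theorem~\ref{thm:mark}, Theorem~\ref{thm:plain}, Proposition~\ref{pro:rel} and Corollary~\ref{cor:cost}. We take $\mu$ to be nondecreasing.

\section*{Proof of Theorem~\ref{thm:main}}
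For the converse statement, note that every label of the closure is defined by a counting formula with three variables. By induction on~\eqref{eq:pswl}, every color of a set is then defined by a counting formula with $K$ variables.

For the main statement, let $k\ge2$ and put
\[
n_1=\mu(k),\qquad n_2=\mu\big(n_1+1+(n_1+1)^kn_1\big),\qquad K=n_2+n_2!\,.
\]
Suppose that the $K$-PSWL does not distinguish $G$ and $H$. Every set below lies in one of these two graphs. We write $S\sim S'$ if $S$ and $S'$ have the same stable color, and an \emph{isomorphism} $S\to S'$ is one from $R[S]$ to $R[S']$. Stability of~\eqref{eq:pswl} gives the following.
\begin{itemize}
\item[$(\ast)$] If $U\sim U'$, there is a bijection $S\mapsto S'$ between their supersets of size at most $K$ such that $S\sim S'$ and some isomorphism $S\to S'$ maps $U$ onto $U'$.
\end{itemize}

\begin{lemma}\label{lem:transfer}
Let $M$ mark $W$, let $|M|\le n_2$ and $M\sim M'$, and let $\varphi\colon M\to M'$ be an isomorphism. Then $\varphi(U)\sim U$ for all $U\subseteq W$, and $M'$ marks $\varphi(W)$.
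\end{lemma}
\begin{proof}
By stability there is $U_1\subseteq M$ with $U_1\sim\varphi(U)$ and $\pos(U_1,M)=\pos(\varphi(U),M')=\pos(U,M)$. So an automorphism of $R[M]$ maps $U$ to $U_1$. As $M$ marks $W$, an automorphism of the graph does the same, and $U\sim U_1\sim\varphi(U)$.

For the second claim, consider the automorphisms of $R[M']$ whose extension by the identity is not an automorphism of the graph. For each of them add to $M'$ one node that witnesses this. The resulting set $S'$ has at most $K$ nodes. By $(\ast)$ there is an isomorphism $\psi\colon S\to S'$ with $\psi(M)=M'$. If $h$ is an automorphism of the graph supported on $M$, then $\psi h\psi^{-1}$ has no witness in $S'$, and hence extends to an automorphism supported on $M'$. Thus $M'$ marks $\psi(W)$.

Finally, $\varphi(W)=g(\psi(W))$ for an automorphism $g$ of $R[M']$. For any automorphism $g'$ of $R[M']$, the maps $g'g$ and $g$ agree on $\psi(W)$ with automorphisms $h_1$ and $h_2$ supported on $M'$. Then $g'$ agrees with $h_1h_2^{-1}$ on $\varphi(W)$.
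\end{proof}

\begin{lemma}\label{lem:sim}
Let $M$ mark the entries of a $k$-tuple $\bar x$, let $|M|\le n_1$ and $M\sim M'$, and let $\varphi\colon M\to M'$ be an isomorphism. Then $c^{(t)}(\bar x)=c^{(t)}(\varphi(\bar x))$ for all $t$.
\end{lemma}
\begin{proof}
We use induction on $t$. Isomorphisms preserve atomic types, which settles $t=0$. Assume the lemma for $t$.

For $|U|\le n_1+1$ and $|S|\le n_2$, call $(U,S)$ \emph{complete} if $S$ marks a set $W\supseteq U$ that contains, for every $k$-tuple over $U$, a set of size at most $n_1$ marking its entries. Let $\nu(U)$ be the number of $S$ for which $(U,S)$ is complete. Two applications of Theorem~\ref{thm:mark} give $\nu(U)\ge1$.

Let $(U,S)$ be complete, let $S\sim S'$, and let $\psi\colon S\to S'$ be an isomorphism. Apply Lemma~\ref{lem:transfer} first to $S$ and then to the small markers inside $W$. It shows that $\psi(U)\sim U$ and that $(\psi(U),S')$ is complete. Since each small marker is equivalent to its image, the induction hypothesis shows that $\psi$ preserves $c^{(t)}$ on the $k$-tuples over $U$. Together with $(\ast)$, we also see that $U\sim U'$ implies $\nu(U)=\nu(U')$.

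Fix a coordinate $j$ and a color $\tau$. The number of nodes $v$ with $c^{(t)}(\bar x[v/j])=\tau$ equals
\begin{equation}\label{eq:count}
\sum_{S\supseteq M}\ \sum_{v}\frac1{\nu(M\cup\{v\})}\,,
\end{equation}
where $v$ ranges over those nodes of $S$ for which $(M\cup\{v\},S)$ is complete and $c^{(t)}(\bar x[v/j])=\tau$. Take the bijection $S\mapsto S'$ of $(\ast)$ for $M\sim M'$, with isomorphisms $\psi_S$. On $M$, the maps $\psi_S$ and $\varphi$ differ by an automorphism of $R[M]$. After composing $\psi_S$ with an automorphism of the graph supported on $M$, we may therefore assume $\psi_S(\bar x)=\varphi(\bar x)$. By the previous paragraph, applied to $\psi_S$ and its inverse, the sums~\eqref{eq:count} for $(M,\bar x)$ and $(M',\varphi(\bar x))$ agree term by term. This proves the lemma for $t+1$.
\end{proof}

Now take any tuple of $G$ and a set $M$ of size at most $n_1$ marking its entries. The empty sets of $G$ and $H$ are equivalent, so $(\ast)$ yields $M'\sim M$ in $H$. By Lemma~\ref{lem:sim}, a tuple of $G$ and a tuple of $H$ have the same stable color. Hence the $k$-WL does not distinguish $G$ and $H$.\qed

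\section*{Proof of Theorem~\ref{thm:mark}}
The \emph{type} of a node $u$ is $R(u,u)$. Put $N_\ell(u)=\{z\mid R(u,z)=\ell\}$ and call $|N_\ell(u)|$ the \emph{valency} of $\ell$ at $u$. A node $z$ \emph{separates} $u$ and $v$ if $R(u,z)\ne R(v,z)$, and a set separates them if it contains exactly one of them. The number $\delta(u,v)$ of separating nodes is a metric. Every closure has the following properties.
\begin{itemize}
\item[(R1)] $R(u,v)$ determines the types of $u$ and $v$ as an unordered pair.
\item[(R2)] Nodes $u,v$ of the same type have the same valencies. So $|N_\ell(u)\setminus N_\ell(v)|=|N_\ell(v)\setminus N_\ell(u)|$.
\item[(R3)] $R(u,v)$ determines $\delta(u,v)$ and $|N_\ell(u)\cap N_\ell(v)|$. For every set $\Lambda$ of labels, it also determines the distance of $u$ and $v$ in the graph $\Gamma_\Lambda$ formed by the pairs with a label in $\Lambda$.
\end{itemize}
All but the last claim can be read off from the stability of~\eqref{eq:closure}. For the last claim, stability shows that the span of the indicator matrices of the labels is closed under $(A,B)\mapsto AB+BA$, and hence under powers.

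Suppose that the theorem fails for $m$. Then for each $i$ there is a graph with a set of at most $m$ nodes that has no marker of size at most $i$. This graph has more than $i$ nodes, because the set of all nodes is a marker. Take a nonprincipal ultraproduct of the closures, viewed as structures with one sort for nodes and one for labels. We obtain an infinite set $V$, a symmetric labeling $R$ and a finite set $W$. Having a marker of a given size is a first-order property. By {\L}o\'s's theorem, it suffices to find a finite set that marks $W$ in $(V,R)$.

Properties (R1)--(R3) remain true, with all numbers read in $\mathbb N\cup\{\infty\}$. We use the claim on distances only for finite $\Lambda$ and for the graphs $\Delta_j$ formed by the pairs with $\delta\le j$.

\subsection*{Near-twins}
Write $u\approx v$ if $\delta(u,v)$ is finite. By a \emph{class} we mean an equivalence class of $\approx$. As $V$ is infinite, (R1) shows that all nodes of a class have the same type. Put $B_r(u)=\{y\mid\delta(u,y)\le r\}$, and write $u\to z$ if $R(u,z)$ has finite valency at $u$.

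\begin{lemma}\label{lem:few}
Fix a type and an integer $r\ge1$. There is a finite set of labels, all of finite valency at this type, that contains $R(u,z)$ or $R(u',z)$ whenever $z$ separates two nodes $u,u'$ of this type with $\delta(u,u')\le r$. If $B_r(u)$ is finite for nodes of this type, the set can be chosen to contain both labels.
\end{lemma}
\begin{proof}
We prove uniform bounds in a finite closure with more than $r$ nodes. Let $F$ be the set of nodes of the given type, and let $b$ be the common size of the sets $B_r(u)\subseteq F$ for $u\in F$. Put
\[
a(u,z)=|\{y\in B_r(u)\mid R(y,z)\ne R(u,z)\}|
\]
for $u\in F$, and $a(u,z)=0$ otherwise. The condition ``$u\in F$ and $y\in B_r(u)$'' depends only on $R(u,y)$. So, by the stability of~\eqref{eq:closure}, $a(u,z)+a(z,u)$ depends only on $R(u,z)$. Moreover, $\sum_z a(u,z)\le rb$ for each $u$.

For $\alpha>0$, let $\Lambda$ be the set of labels of pairs with $a(u,z)\ge\alpha$. Sum $a(u,z)+a(z,u)$ over all $u\in F$ and all $z$ with $R(u,z)\in\Lambda$. Every term is at least $\alpha$, and the sum is at most $2|F|rb$. Hence the labels in $\Lambda$ have total valency at most $2rb/\alpha$ at $F$. Taking $\alpha=1$ gives the second claim.

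For the first claim, every node of $B_r(u)\setminus B_r(u')$ separates $u$ and $u'$. Therefore $|B_r(u)\cap B_r(u')|\ge\max(1,b-r)\ge b/(r+1)$. If $z$ separates $u$ and $u'$, each node of this intersection contributes to $a(u,z)$ or to $a(u',z)$. So we can take $\alpha=b/(2r+2)$, and the total valency is at most $4r(r+1)$.
\end{proof}

\begin{lemma}\label{lem:facts}
Let $C$ and $C'$ be classes, and let $\ell$ have finite valency at $C$.
\begin{enumerate}
\item[(a)] If a node $z$ has label $\ell$ to infinitely many nodes of $C$, it has label $\ell$ to all nodes of $C$.
\item[(b)] If $\ell$ occurs between $C$ and $C'$, and $C'$ is infinite, then $\ell$ has finite valency at $C'$.
\item[(c)] The nodes of a geodesic ray in $\Gamma_\Lambda$, for finite $\Lambda$, or in $\Delta_j$ lie in pairwise distinct classes.
\item[(d)] The relation $\to$ is transitive.
\end{enumerate}
\end{lemma}
\begin{proof}
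(a) By the sunflower lemma there are distinct $y_1,y_2,\ldots\in C$ such that any two of the sets $N_\ell(y_i)$ intersect in the same set $Z\ni z$. Let $u\in C$. For all large $i$ we have $R(u,y_i)=R(y_1,y_i)$ and $N_\ell(u)\cap N_\ell(y_i)=N_\ell(u)\cap Z$. By (R3), $|N_\ell(u)\cap Z|=|Z|$.

(b) Let $d$ be the valency at $C$. If the valency at $C'$ were infinite, any $d+1$ nodes of $C'$ would have a common $\ell$-neighbor. By (R1) this neighbor has the type of $C$, a contradiction.

(c) Two nodes of the ray have different distances to every later node of the ray. By (R3), all these later nodes separate them.

(d) Let $u\to v\to z$ with labels $p$ and $q$, and let $d$ be the product of the two valencies. We bound the valency of $R(u,z)$ in a finite closure. Let $F$ be the set of nodes of the type of $u$. For every pair $(u',z')$ with $u'\in F$ and $R(u',z')=R(u,z)$, there is a node $y$ such that $(R(u',y),R(y,z'))$ equals $(p,q)$ or $(q,p)$. At most $d|F|$ pairs are of the first kind. For a pair of the second kind, (R1) applied to $p$ and $q$ forces $z'\in F$, so $(z',u')$ is of the first kind. Thus the valency is at most $2d$.
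\end{proof}

\subsection*{A Linking Lemma}
Let $\mathcal D$ be a family of subsets of $V$. For disjoint $P,J\subseteq V$, let $\rk(P,J)$ be the rank of the real $0/1$ matrix whose rows are indexed by $P$ and whose columns are the indicator vectors of the sets $D\in\mathcal D$ and of the sets $N_\ell(z)$ for all $z\in J$ and all $\ell$. Put $\rho_{\mathcal D}(P)=\rk(P,V\setminus P)$. The rank of an infinite matrix is the supremum of the ranks of its finite submatrices. Adding a node to $P$ increases $\rk(P,J)$ by at most one. The standard inequality for ranks of submatrices gives
\begin{equation}\label{eq:sub}
\rk(P_1,J_1)+\rk(P_2,J_2)\ \ge\ \rk(P_1\cap P_2,J_1\cup J_2)+\rk(P_1\cup P_2,J_1\cap J_2).
\end{equation}

\begin{lemma}\label{lem:link}
Let $Y$ be finite with $\rho_{\mathcal D}(P)\ge\rho_{\mathcal D}(Y)$ for all $P\supseteq Y$, finite or not. Then there are distinct nodes $z_1,\dots,z_q\notin Y$ with the following properties.
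\begin{enumerate}
\item[(a)] Each $z_j$ is separated from each node of $Y\cup\{z_{j+1},\dots,z_q\}$ by a member of $\mathcal D$ or by some $z_i$ with $i<j$.
\item[(b)] If two nodes of $Y$ are separated by a node outside $Y$, they are separated by a member of $\mathcal D$ or by some $z_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w=\rho_{\mathcal D}(Y)$. Call a finite set $Z\subseteq V\setminus Y$ \emph{linking} if $\rk(Y\cup Z_1,Z\setminus Z_1)\ge w$ for all $Z_1\subseteq Z$. If no set were linking, compactness would give a partition of $V\setminus Y$ into two parts all of whose finite restrictions have rank less than $w$. This would be a set $P\supseteq Y$ with $\rho_{\mathcal D}(P)<w$. So there is an inclusion-minimal linking set $Z$. Since $\rk(Y,Z)=w$, the columns from $\mathcal D$ and $Z$ span on $Y$ all columns from $V\setminus Y$. This gives (b).

By minimality, every $z\in Z$ has a \emph{witness}, that is, a partition $(P,J)$ of $(Y\cup Z)\setminus\{z\}$ with $Y\subseteq P$ and $\rk(P,J)\le w-1$. Choose a witness $(P_z,J_z)$ with $|J_z|$ minimal. As $\rk(P_z\cup\{z\},J_z)\ge w$, the row of $z$ differs from the row of every node in $P_z$.

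We claim that $y\in J_z$ implies $|J_y|<|J_z|$. Apply~\eqref{eq:sub} to the witnesses of $z$ and $y$.
\begin{itemize}
\item If $z\in P_y$, the first pair on the right omits only $z$ and has rank at least $w-1$. So the second pair, which omits only $y$, is a witness for $y$.
\item If $z\in J_y$, the first pair omits nothing and has rank at least $w$. So the second pair, which omits $y$ and $z$, has rank at most $w-2$. Adding $z$ to its first part gives a witness for $y$.
\end{itemize}
In both cases $|J_y|\le|J_z\cap J_y|<|J_z|$. Now order $Z$ by increasing $|J_z|$. Then $J_{z_j}\subseteq\{z_1,\dots,z_{j-1}\}$, so $P_{z_j}$ contains $Y$ and all later nodes. This gives (a).
\end{proof}

\subsection*{Symmetries Within Classes}
\begin{lemma}\label{lem:core}
Every finite set $X$ lies in a finite set $T$ with the following property. If $g$ is an automorphism of $R[T]$ with $g(u)\approx u$ for all $u\in T$, then $g$, extended by the identity, is an automorphism of $R$.
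\end{lemma}
\begin{proof}
We want to apply Lemma~\ref{lem:link} with a family $\mathcal D$ that $g$ preserves. The family $\mathcal C$ of all classes is preserved, but $\rho_{\mathcal C}$ may attain its minimum only on infinite sets. Steps 1 to 3 enlarge the family to rule this out, and Step 4 shows that $g$ preserves the larger family.

\emph{Step 1: a minimum cut.} Choose $P\supseteq X$ with $\rho_{\mathcal C}(P)$ minimal. This value is at most $|X|$, so $P$ meets only finitely many classes. Let $A=\{z\mid x\to z\text{ for some }x\in X\}$, which contains $X$. By Lemmas~\ref{lem:few} and~\ref{lem:facts}(d), no node outside $A$ separates two nodes of $A$ from the same class. So $\rho_{\mathcal C}(P\cap A)\le\rho_{\mathcal C}(P)$, and we may assume $P\subseteq A$.

Let $C_1,\dots,C_p$ be the classes that meet $P$ in an infinite set, where $p=0$ is allowed. Put $P_\infty=P\cap(C_1\cup\dots\cup C_p)$, so that $P\setminus P_\infty$ is finite. We claim that $B_r(u)$ is finite for all $r$ and all $u\in C_i$. Suppose that it is infinite. For each $v\in C_i$, some $y\in B_r(u)$ has $R(v,y)=R(u,y)$, and thus $\delta(u,v)\le2r$. So $\delta$ is bounded on $C_i$, and by Lemma~\ref{lem:few} every node has only finitely many different labels to $C_i$. But then $A\cap C_i$ is finite, a contradiction.

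\emph{Step 2: a recognizable subset.} Choose $r$ with $B_r(u)\ne\{u\}$ for all $u\in P_\infty$. This is possible because $|B_r(u)|$ depends only on the type of $u$. We construct a finite set $Q\subseteq P_\infty$ that meets every $C_i$ and satisfies
\begin{itemize}
\item[$(\dagger)$] every $u\in Q$ has a \emph{partner} $u'\in Q\setminus\{u\}$ such that $\delta(u,u')\le r$ and no node outside $Q$ separates $u$ and $u'$.
\end{itemize}

First, if $\ell$ has finite valency at $C_i$, then only finitely many nodes outside $P_\infty$ have an $\ell$-neighbor in $P\cap C_i$. Otherwise we could greedily choose $u_a\in P\cap C_i$ and $y_a\notin P$ for $a=1,2,\ldots$ with $R(u_a,y_a)=\ell$ and $R(u_a,y_b)\ne\ell$ for $a<b$. This triangular submatrix would make $\rho_{\mathcal C}(P)$ infinite.

Call $z$ \emph{relevant} for $u\in P_\infty$ if it separates $u$ from a node of $B_r(u)$. By Lemma~\ref{lem:few}, only finitely many labels $R(u,z)$ arise in this way, each of finite valency at $u$. By Lemma~\ref{lem:facts}(a), every node is relevant for only finitely many $u$. Let $\Lambda$ consist of the labels $R(u,z)$ for which $z$ is relevant for $u$ and both nodes lie in $P_\infty$. By Lemma~\ref{lem:facts}(b) and (R1), the graph $\Gamma_\Lambda$ is locally finite. Call $u\in P_\infty$ \emph{bad} if it has a relevant node or a $\Gamma_\Lambda$-neighbor outside $P_\infty$. By the previous paragraph, only finitely many nodes are bad.

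All components of $\Gamma_\Lambda[P_\infty]$ are finite. Indeed, suppose that one is infinite, and let $S_0$ consist of one of its nodes and all bad nodes. The component has nodes at arbitrarily large distance from $S_0$ in $\Gamma_\Lambda$, and their shortest paths to $S_0$ stay in $P_\infty$. K\H{o}nig's lemma gives a geodesic ray of $\Gamma_\Lambda$ inside $P_\infty$, contrary to Lemma~\ref{lem:facts}(c).

Hence each $C_i$ meets a component without bad nodes. Let $Q$ be the union of one such component for each $i$. It contains all nodes relevant for its members. Since distinct nodes $u,u'$ are separated by $u'$ itself, $(\dagger)$ follows.

\emph{Step 3: a finite minimum cut.} Among the finite sets $Y$ with $X\cup Q\subseteq Y\subseteq P$, choose one with $\rho_{\mathcal C}(Y)$ minimal. Choose $r'\ge r$ with $\delta\le r'$ on each $Y\cap C_i$. For $j\ge r'$, let $D_{ij}$ be the component of $\Delta_j$ that contains $Y\cap C_i$. It lies in $C_i$ and is locally finite by Step 1, so it is finite by Lemma~\ref{lem:facts}(c). For fixed $i$, these sets increase with $j$ and exhaust $C_i$. Let $\mathcal D$ consist of all classes and all $D_{ij}$. Since $D_{ij}\cap Y=C_i\cap Y$, we have $\rho_{\mathcal D}(Y)=\rho_{\mathcal C}(Y)$.

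Let $P'\supseteq Y$ with $\rho_{\mathcal D}(P')$ finite. Each $P'\cap C_i$ is finite, since otherwise the sets $P'\cap D_{ij}$ would contain an infinite strictly increasing chain. So $P'\cap P$ is finite. By~\eqref{eq:sub} and the choices of $P$ and $Y$,
\[
\rho_{\mathcal D}(P')\ge\rho_{\mathcal C}(P')\ge\rho_{\mathcal C}(P'\cap P)+\rho_{\mathcal C}(P'\cup P)-\rho_{\mathcal C}(P)\ge\rho_{\mathcal C}(Y)=\rho_{\mathcal D}(Y).
\]
Thus Lemma~\ref{lem:link} applies, and we put $T=Y\cup\{z_1,\dots,z_q\}$.

\emph{Step 4: automorphisms.} Let $g$ be as in the statement. We first show $g(Q)\subseteq Y$. Otherwise take the least $j$ with $z_j\in g(Q)$, say $z_j=g(u)$, and let $u'$ be a partner of $u$. Then $g(u')\in Y\cup\{z_{j+1},\dots,z_q\}$. By $(\dagger)$, no node of $T\setminus g(Q)$ separates $g(u)$ and $g(u')$, so no $z_i$ with $i<j$ does. By (R3), $\delta(g(u),g(u'))\le r$, so no member of $\mathcal D$ does either. This contradicts Lemma~\ref{lem:link}(a).

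Pick $u\in Q\cap C_i$. Both $u$ and $g(u)$ lie in $Y\cap C_i\subseteq D_{ij}$. By (R3), $g$ preserves distances in $\Delta_j$, and hence membership in $D_{ij}$. So no member of $\mathcal D$ separates a node of $T$ from its image. By Lemma~\ref{lem:link}(a) and induction, $g$ fixes $z_1,\dots,z_q$. It therefore permutes $Y$, and by Lemma~\ref{lem:link}(b) no node outside $Y$ separates a node of $Y$ from its image.
\end{proof}

\subsection*{Symmetries Between Classes}
It remains to force automorphisms to preserve $T$ and the classes. For this we add blocks of recognizable sizes.

\begin{lemma}\label{lem:blocks}
Let $S\subseteq V$ be finite, and let $I_1,\dots,I_p\subseteq V$ be infinite. There are nonempty finite sets $L_i\subseteq I_i\setminus S$, called \emph{blocks}, and disjoint subsets of $S^+=S\cup L_1\cup\dots\cup L_p$, called \emph{bunches}, with the following properties.
\begin{enumerate}
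\item[(a)] Every block lies in a bunch, and every bunch contains a block. If $x\in S$ and $b\notin S$ share a bunch, they have the same type and $R(x,y)=R(b,y)$ for all $y\in S\setminus\{x\}$.
\item[(b)] Every automorphism $g$ of $R[S^+]$ maps every bunch onto itself.
\item[(c)] If, moreover, $U\subseteq S$ and $g(U)\subseteq S$, then $g$ agrees on $U$ with an automorphism $g'$ of $R[S]$ such that no node of a block separates any $u\in S$ from $g'(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that the $I_i$ are countable and disjoint from each other and from $S$. Let $h$ fix the labels occurring in $R[S]$ and send every other label independently and uniformly to one of $n>p|S|^2$ new symbols. Call a node $b$ \emph{faithful} if $h$ is injective on $\{R(b,u)\mid u\in S\}$. Each node fails to be faithful with probability at most $|S|^2/n$. By Fatou's lemma, this also bounds the probability that a given $I_i$ has only finitely many faithful nodes. So we can fix $h$ such that every $I_i$ has infinitely many.

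The labeling $h\circ R$ has finite range. By Ramsey's theorem and its bipartite version, there are sets $L_i\subseteq I_i$ of $2^i(|S|+1)$ faithful nodes such that exchanging any two nodes of one $L_i$ preserves $h\circ R$ on $S^+$. Being exchangeable in this sense is an equivalence relation on $S^+$. Let the bunches be those of its equivalence classes that contain a block. Then (a) holds, because $h$ merges no label of $R[S]$ with any other label. No other equivalence class has the same size as a given bunch, which gives (b).

For (c), redefine $g$ on each bunch so that it preserves $S$ and every block and keeps its values on $U$. The result still preserves $h\circ R$, so its restriction $g'$ to $S$ preserves $R$. For $b$ in a block and $u\in S$, we get $h(R(b,u))=h(R(b,g'(u)))$. As $b$ is faithful, $R(b,u)=R(b,g'(u))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mark}]
Call two nodes \emph{twins} if no third node separates them. This is an equivalence relation determined by the labels, and every finitely supported permutation that moves nodes only to their twins is an automorphism of $R$.

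Suppose that the class of $x\in W$ contains a node $u$ that is not a twin of $x$. By Lemma~\ref{lem:few}, $N_\ell(x)\ne N_\ell(u)$ for some label $\ell$ that is not a type and has finite valency at $x$. By (R2), there is a node $y_x\in N_\ell(x)\setminus N_\ell(u)$, and $y_x\neq x$. By Lemma~\ref{lem:facts}(a), only finitely many $b\approx x$ have $R(b,y_x)=R(x,y_x)$. Let $E$ be the finite set of these nodes $b$, taken over all such $x$. Apply Lemma~\ref{lem:core} to the set consisting of $W$ and all $y_x$, obtaining $T$.

We apply Lemma~\ref{lem:blocks} twice. The first application is to $T$. For every two nodes of $T$ in different classes, we supply the infinite set of nodes outside $E$ that separate them. Let $S=T^+$. Suppose that $x\in W$ and $b\in S\setminus T$ share a bunch. By Lemma~\ref{lem:blocks}(a) and the choice of $E$, either they are twins or $b\not\approx x$. In the latter case we call $(x,b)$ a \emph{conflict} and put
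\[
I_{x,b}=\{z\mid R(z,b)\ne R(z,x)\text{ and }R(z,b)\ne R(x,b)\}.
\]
This set is infinite. Otherwise, with $\ell=R(x,b)$, infinitely many nodes separating $x$ and $b$ lie in $N_\ell(b)\setminus N_\ell(x)$. Then $N_\ell(x)\setminus N_\ell(b)\subseteq I_{x,b}$ is infinite by (R2).

The second application is to $S$ and the sets $I_{x,b}$ for all conflicts. Let $M=S^+$. No node $x'\in W$ lies in one of the new bunches. Indeed, suppose that $x'$ shares a bunch with a node $z$ of the block for $(x,b)$. If $x'=x$, then $R(z,b)=R(x,b)$. If $x'\ne x$, then $R(z,x)=R(x',x)=R(x',b)=R(z,b)$. Both contradict $z\in I_{x,b}$.

We show that $M$ marks $W$. Let $g$ be an automorphism of $R[M]$. It preserves the new bunches, so $g(W)\subseteq S$. Lemma~\ref{lem:blocks}(c) gives an automorphism $g_1$ of $R[S]$ that agrees with $g$ on $W$ and satisfies $g_1(x)\ne b$ for every conflict $(x,b)$.

If $x\in W$ and $g_1(x)\notin T$, then $x$ and $g_1(x)$ share a bunch of the first application, so they are twins. Hence $g_1$ permutes the twins of $x$ in $S$, including $x$. Let $g_2$ arise by redefining $g_1$ as the identity on all these sets of twins. Then $g_1=\tau g_2$ for an automorphism $\tau$ of $R$ supported on $S$, and $g_2$ is an automorphism of $R[S]$ with $g_2(W)\subseteq T$.

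By Lemma~\ref{lem:blocks}(c), $g_2$ agrees on $W$ with an automorphism $g_3$ of $R[T]$, and the choice of the first blocks ensures $g_3(u)\approx u$ for all $u\in T$. By Lemma~\ref{lem:core}, $g_3$ extends by the identity to an automorphism of $R$. So $\tau g_3$ is an automorphism of $R$ that is supported on $M$ and agrees with $g$ on $W$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:plain}}
Now $\sim$ denotes equality of the stable $K$-SWL colors, and isomorphisms are those of induced subgraphs. The plain algorithm does not see the position of a subset. It does see the color of its complement, by a variant of Kocay's lemma~\cite{Koc81}.

\begin{lemma}\label{lem:kocay}
Fix stable colors $\alpha,\beta,\gamma$, and consider the pairs $U\subseteq S$ such that $U$, $S\setminus U$ and $S$ have these colors. All sets $S$ of color $\gamma$ occur in equally many such pairs, and so do all sets $U$ of color $\alpha$.
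\end{lemma}
\begin{proof}
Let $\mathcal A$ be the algebra of real functions on the sets of size at most $K$, in both graphs, that depend only on the color. By stability, $\mathcal A$ is preserved by the operator $(Df)(S)=\sum_{v\in S}f(S\setminus\{v\})$ and by its transpose. Hence it is preserved by $\zeta=\exp(D)$, by $\zeta^{-1}$ and by their transposes. Here $(\zeta f)(S)=\sum_{U\subseteq S}f(U)$. So the operator $f\mapsto\zeta^{-1}(\zeta 1_\beta\cdot\zeta f)$ and its transpose preserve $\mathcal A$. By M\"obius inversion, its $(S,U)$-entry counts the sets $U_1$ of color $\beta$ with $U\cup U_1=S$. If the sets of color $\beta$ have size $|S|-|U|$, this entry indicates that $U\subseteq S$ and that $S\setminus U$ has color $\beta$. Apply the operator to $1_\alpha$ and its transpose to $1_\gamma$.
\end{proof}

Say that $M$ \emph{pins} $W\subseteq M$ if, for every $U\subseteq W$, every embedding of $G[M\setminus U]$ into $G[M]$ as an induced subgraph has image $M\setminus U$ and fixes $W\setminus U$ pointwise.

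\begin{lemma}\label{lem:pin}
For all $m$ and $\varepsilon>0$ there are $d$ and $n$ such that, in a $(d,\varepsilon)$-separated graph, every set $W$ of at most $m$ nodes is pinned by a set of at most $n$ nodes.
\end{lemma}
\begin{proof}
Choose $r$ with $m(m+mr)(1-\varepsilon)^{r-1}\le1/4$. For each $w\in W$, sample $r$ neighbors of $w$ independently and uniformly. If $d$ is large, the following holds with probability at least $1/2$. The samples are distinct and lie outside $W$. For each $w\in W$, every other node $y$ of $W$ or of the samples is non-adjacent to some sample of $w$ different from $y$.

So one adjacency pattern with these properties occurs with probability bounded below in terms of $m$ and $r$. By a theorem of Erd\H{o}s~\cite{Erd64}, a subset of fixed positive density in a product of a fixed number of sufficiently large sets contains a product of subsets of any prescribed size. We can therefore replace each sample by a large block such that all transversals of the blocks realize this pattern. By Ramsey's theorem, we may shrink the blocks so that the $i$-th block, for $i\ge1$, is a clique or an independent set of size $2^i(m+1)$. Let $M$ be the union of $W$ and the blocks.

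Regard a node of a clique block as adjacent to that block. Let $\Sigma(y)$ be the total size of the blocks adjacent to $y$. After deleting at most $m$ other nodes from $M$, the degree of $y$ lies between $\Sigma(y)-m-1$ and $\Sigma(y)+m$. Different sets of blocks have total sizes at least $2m+2$ apart. So every embedding of $G[M\setminus U]$ into $G[M]$ maps each node to a node adjacent to the same blocks. Each $w\in W$ is the only node of $M$ adjacent to all $r$ blocks of $w$. Hence the embedding fixes $W\setminus U$ and maps no other node into $W$.
\end{proof}

We now repeat the proof of Theorem~\ref{thm:main} with ``pins'' in place of ``marks''. Lemma~\ref{lem:pin} replaces Theorem~\ref{thm:mark}, and we choose $d$ large enough for its two applications. Only $(\ast)$ and Lemma~\ref{lem:transfer} need new arguments. Both rest on the following consequence of the definition. If $S$ pins a superset of $U$, and $U'\subseteq S'$ satisfies $S\setminus U\sim S'\setminus U'$, then every isomorphism $S\to S'$ maps $U$ onto $U'$.

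For Lemma~\ref{lem:transfer}, isomorphisms clearly preserve pinning. Given $U\subseteq W$, Lemma~\ref{lem:kocay} provides $U'\subseteq M'$ with $U'\sim U$ and $M'\setminus U'\sim M\setminus U$. Hence $U'=\varphi(U)$.

For $(\ast)$, Lemma~\ref{lem:kocay} provides a bijection between the supersets of $U$ and $U'$ with $S\sim S'$ and $S\setminus U\sim S'\setminus U'$. The required isomorphism exists whenever $S$ pins a superset of $U$ or $S'$ pins a superset of $U'$. No other supersets contribute to $\nu$ or to~\eqref{eq:count}. Finally, $\psi_S(\bar x)=\varphi(\bar x)$ now holds automatically, since all automorphisms of $G[M]$ fix $\bar x$.\qed

\section*{Proof of Proposition~\ref{pro:rel}}
Both structures have universe $\mathbb Z_n\times\mathbb Z_3$, and the elements of the \emph{layer} $\{i\}\times\mathbb Z_3$ have node label $i$. Given signs $\sigma_i\in\{1,-1\}$, the relation consists of the tuples
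\[
\big((i,a),(i,b),(i+1,a'),(i+1,b')\big)\quad\text{with }a\ne b\text{ and }b'-a'=\sigma_i(b-a).
\]
In $\mathfrak A$ all signs are $1$. In $\mathfrak B$ we change $\sigma_0$ to $-1$. View the relation as a directed graph on ordered pairs. It has a closed walk of length $n$ in $\mathfrak A$ but not in $\mathfrak B$. This can be expressed with six variables, so the $6$-WL distinguishes the structures.

The \emph{profile} of a set lists the sizes of its intersections with the layers. We show by induction on the round that the color of a set $S$ depends only on its profile and not on the structure. By the induction hypothesis, every permutation that preserves the layers preserves the current colors and labels. Rotations of single layers are automorphisms of both structures and act transitively on the sets of a given profile. So it suffices to compare the same set $S$ in $\mathfrak A$ and $\mathfrak B$.

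Fix a profile of total size at most $K<2n$. It has at most one element in some layer $j\in\{0,\dots,n-1\}$. Every subset of $\mathbb Z_3$ is preserved by a reflection. Let $\pi$ act on each of the layers $1,\dots,j$ by a reflection that preserves $S$, and trivially elsewhere. If $j>0$, then $\pi$ changes exactly the signs $\sigma_0$ and $\sigma_j$, and if $j=0$, it is the identity. The sign $\sigma_j$ has no effect on a set $U$ of the fixed profile. So $\pi$ is an isomorphism from $\mathfrak A[U]$ to $\mathfrak B[\pi(U)]$.

Thus $\pi$ matches the supersets of $S$ with this profile in the two structures, preserving positions and colors. Taking the profile of $S$ itself, we match the subsets of $S$ in the same way. So~\eqref{eq:pswl} gives $S$ the same new color in both structures.\qed

\section*{Proof of Corollary~\ref{cor:cost}}
Suppose that for each $i$ there is a graph $G_i$ with a determining set $W_i$ of size at most $m$ and a distinguishing set $D_i$, but with no distinguishing set of size at most $i$. Take a nonprincipal ultraproduct, with finite set $W$, and let $\Phi$ be the group of its finitely supported automorphisms. By {\L}o\'s's theorem, only the identity of $\Phi$ fixes $W$ pointwise.

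The group $\Phi$ is finite. Otherwise the pointwise stabilizer of the finite orbits that meet $W$ is a normal subgroup of finite index, and so contains some $g\ne1$. By Neumann's separation lemma~\cite{Neu76}, a finite set of points with infinite orbits can be moved off any given finite set. Choose $h\in\Phi$ that moves the part of the support of $g$ in infinite orbits off $W$. Then $hgh^{-1}\ne1$ fixes $W$ pointwise, a contradiction.

Let $f$ be the number of nodes moved by $\Phi$, and put $t=\mu(m+f)$. Let $F_i$ be the set of nodes moved by those automorphisms of $G_i$ that move at most $t$ nodes. This set is invariant under all automorphisms. By {\L}o\'s's theorem, $|F_i|\le f$ for some $i>t$. Let $M$ mark $W_i\cup F_i$, with $|M|\le t$, and put $D=(M\setminus F_i)\cup(D_i\cap F_i)$.

An automorphism $g$ that preserves $D$ preserves both $M$ and $D_i\cap F_i$. It agrees on $W_i$ with an automorphism supported on $M$, and equals that automorphism because $W_i$ is determining. So $g$ moves at most $t$ nodes and is supported on $F_i$. Hence it preserves $D_i$ and is trivial. Thus $D$ is a distinguishing set of size at most $t<i$, a contradiction.\qed

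\end{document}
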